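\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{setting}{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ep}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the semiconvexity of weak Kantorovich potentials
on a globally hyperbolic spacetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of a theorem of Metsch: for the quadratic
cost $c_2$ on a globally hyperbolic spacetime, weak Kantorovich potentials are
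locally semiconvex on an open set of full measure, provided the source measure is
absolutely continuous and the two supports are disjoint. Lebesgue's theorem on
monotone functions yields a differential at almost every point, and a single
inequality then gives semiconvexity near each such point. An example shows that it
is not enough for the source measure to vanish on rectifiable hypersurfaces.
\end{abstract}

\section{Introduction}

Given probability measures $\mu,\nu$ and a cost function $c$, the
Monge--Kantorovich problem asks for a coupling $\pi$ of $\mu$ and $\nu$ that
minimizes $\int c\,d\pi$. Much of what is known about the minimizers comes from
the regularity of the associated potentials. For the squared distance on a complete
Riemannian manifold and $\mu$ absolutely continuous, Fathi and Figalli \cite{FF}
showed that the potential is approximately differentiable $\mu$-a.e. Figalli and
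Gigli \cite{FG} showed that it is locally semiconvex on an open set of full
$\mu$-measure.

This paper concerns the Lorentzian counterpart of the latter result. Let $(M,g)$ be
a globally hyperbolic spacetime of dimension $n+1$, with causal relation $J^+$,
chronological relation $I^+$ and Lorentzian distance $d$. Let $\tau$ be a time
function satisfying \eqref{tau}. The cost function is $c_2:=c_1^2$, where
\[
c_1(x,y):=
\begin{cases}
\tau(y)-\tau(x)-d(x,y), &(x,y)\in J^+,\\
\infty, &(x,y)\notin J^+.
\end{cases}
\]
The role of the potential is played by a $\pi$-solution, that is, a $c_2$-convex
function $\varphi$ whose $c_2$-subdifferential $\partial_{c_2}\varphi$ carries
$\pi$ (see Section \ref{prelim}). Our aim is a simple proof of the main theorem
of \cite{M24}.

\begin{theorem}[Metsch \cite{M24}, Theorem 1.3]\label{main}
Let $\mu,\nu$ be causally related Borel probability measures on $M$ with disjoint
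supports and $\tau\in L^2(\mu)\cap L^2(\nu)$, and let $\mu$ be absolutely
continuous. If $\pi$ is an optimal coupling for $c_2$ and
$\varphi:M\to\R\cup\{\pm\infty\}$ is a $\pi$-solution, then $\varphi$ is locally
semiconvex on an open set
$\Omega_1\subseteq\Omega:=\operatorname{int}\{\varphi\in\R\}$ with
$\mu(\Omega_1)=1$.
\end{theorem}

The function $\varphi$ is a supremum of functions $\psi(y)-c_2(\cdot,y)$, and
$c_2$ is locally semiconcave only on $I^+$. One therefore has to prevent the almost
maximizing points $y$ from escaping to infinity, from approaching the light cone
of $x$, and from approaching $x$ itself.

In \cite{M24} each possibility is excluded by a separate argument. For the first,
an exponential map is constructed for the Lagrangian of $c_2$, and the boundedness
and rectifiability results of \cite{FG} are carried over. For the second, the chain
construction of Kell and Suhr (\cite{KS}, Theorem 2.12) is refined by uniform
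estimates in parallel frames. The third requires a cone argument, and a further
cone argument produces the open set. The later paper \cite{M25} proves an analogous
theorem for the cost $-d^p$, $0<p<1$. There the first and third possibilities are
excluded by the hypotheses, and the second is again treated by chains and frames.

We exclude all three possibilities with one inequality, \eqref{key} below. This
gives the following statement, in which no coupling appears.

\begin{theorem}\label{general}
For every $c_2$-convex function $\varphi$ there is a Lebesgue null set
$N\subseteq M$ with the following property. If
$(x_0,y_0)\in\partial_{c_2}\varphi$, $x_0\notin N$ and $y_0\neq x_0$, then
$y_0\in I^+(x_0)$, and $\varphi$ is real-valued and semiconvex in a neighborhood
of $x_0$.
\end{theorem}

The simplification comes from proving differentiability first. In \cite{M24} it is
a consequence of Theorem \ref{main}, and in \cite{M25} it is remarked that
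approximate differentiability follows once $\pi(I^+)=1$ has been shown as in
\cite{KS}. However, the set where $\partial_{c_2}\varphi$ is non-empty is a
countable union of sets on which $C\tau-\varphi$ is non-decreasing for the causal
order, for suitable constants $C$. Monotone functions are differentiable almost
everywhere, so we obtain a differential without knowing anything about the light
cone. The first two possibilities above would then force an infinite slope, and the
third a slope of the wrong sign. The proof uses only textbook causality theory and
the classical differentiation theorems of Lebesgue and Stepanov. In particular, it
needs neither the results of \cite{KS,M24,M25} nor the semiconvexity of $d$ on
$I^+$ (\cite{McCann}, Proposition 3.4).

Several ingredients are borrowed. Moving along a geodesic to exclude distant points
$y$ is the argument of \cite{FG}, see also Gangbo and McCann \cite{GM}. The square
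root growth of $d$ at the light cone is the mechanism behind \cite{KS} and
\cite{M24,M25}. Truncating and passing to density points is familiar from
\cite{FF}, and replacing $y$ by a nearby point of the geodesic is Calabi's trick
\cite{Calabi}. For the cost $-d^p$ the potential itself is monotone, which is used
in Lemma 3.1 of \cite{M25} to study its domain and prove local boundedness. The
differentiability of monotone functions of several variables can be found in
\cite{CC}, and its spacetime version in \cite{RW} and \cite{Octet}.

Section \ref{prelim} fixes the notation. Section \ref{first} produces the
differential, and Section \ref{semi} proves both theorems. Section \ref{example},
which is not needed for the proofs, shows that Theorem \ref{main} fails if $\mu$ is
only assumed to vanish on countably $n$-rectifiable sets, contrary to an
expectation stated in \cite{M24}. The appendix recalls why monotone functions are
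differentiable.

\section{Preliminaries}\label{prelim}

\subsection*{Spacetimes}

The signature of $g$ is $(-,+,\dots,+)$, $\exp$ is its exponential map, and
$|v|_g:=\sqrt{|g(v,v)|}$. We write $x\le y$ for $(x,y)\in J^+$, which includes
$x=y$, and $x\ll y$ for $(x,y)\in I^+$. As in \cite{M24}, we fix a complete
Riemannian metric $h$, with distance $d_h$ and balls $B_r(x)$, and a smooth
function $\tau$ with
\begin{equation}\label{tau}
d\tau(v)\ge\max\{2|v|_g,|v|_h\}\quad\text{for all future-directed causal }v.
\end{equation}
Null sets and absolute continuity refer to the Lebesgue measure in charts.

We use the following standard facts (\cite{ONeill}, Chapter 14). The set $J^+$ is
closed, $d$ is finite and continuous, and $I^+=\{d>0\}$. If $x\le w\le y$, then
$d(x,y)\ge d(x,w)+d(w,y)$. Distinct points $x\le y$ are joined by a maximizing
causal geodesic. It follows that $c_1$ is continuous on $J^+$ and that
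\begin{equation}\label{triangle}
c_1(x,y)\le c_1(x,w)+c_1(w,y)\quad\text{for }x\le w\le y,
\end{equation}
with equality if $w$ lies on a maximizing geodesic from $x$ to $y$. Integrating
\eqref{tau} along such a geodesic gives
\begin{equation}\label{bounds}
\tfrac12 d_h(x,y)\le c_1(x,y)\le\tau(y)-\tau(x)\quad\text{for }x\le y.
\end{equation}

\begin{lemma}\label{local}
Every $x_0\in M$ has an open neighborhood $U$ with a smooth function
$\sigma:U\times U\to\R$ such that $d(z,w)=\sqrt{\sigma(z,w)}$ for all $z\le w$ in
$U$. If $w\in U$, $x_0\le w$ and $w\ne x_0$, there is a future-directed causal
vector $u\in T_{x_0}M$ with
\[
\sigma(x_0,w)=|u|_g^2\quad\text{and}\quad d_{x_0}\sigma(\cdot,w)=2g(u,\cdot).
\]
\end{lemma}

\begin{proof}
Let $V$ be a convex normal neighborhood of $x_0$ (\cite{ONeill}, Chapter 5). Then
$\sigma(z,w):=-g(\exp_z^{-1}w,\exp_z^{-1}w)$ is smooth and symmetric on
$V\times V$. By \eqref{tau}, the $h$-length of a causal curve is at most the
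increase of $\tau$ along it. So if $U$ is small, maximizing geodesics between
points of $U$ stay in $V$, which gives $d=\sqrt\sigma$. Take
$u:=\exp_{x_0}^{-1}w$. The formula for the differential is the Gauss lemma.
\end{proof}

The next lemma is well known \cite{CC,RW,Octet}. Its short proof is in the
appendix.

\begin{lemma}\label{monotone}
If $F:M\to\R$ satisfies $F(x')\le F(x)$ whenever $x'\le x$, then $F$ is
differentiable almost everywhere.
\end{lemma}

\subsection*{Optimal transport}

A function $\varphi:M\to\R\cup\{\pm\infty\}$ is \emph{$c_2$-convex} if
\begin{equation}\label{convex}
\varphi(x)=\sup_{y\ge x}\big(\psi(y)-c_2(x,y)\big)\quad\text{for all }x\in M,
\end{equation}
for some $\psi:M\to\R\cup\{\pm\infty\}$. The largest such $\psi$ is the
\emph{$c_2$-transform} $\varphi^{c_2}(y):=\inf_{x\le y}(\varphi(x)+c_2(x,y))$, and
we always take $\psi=\varphi^{c_2}$. The \emph{$c_2$-subdifferential} is
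\[
\partial_{c_2}\varphi:=\{(x,y)\in J^+\mid \psi(y)-c_2(x,y)=\varphi(x)\in\R\}.
\]
Two probability measures $\mu,\nu$ are \emph{causally related} if one of their
couplings is concentrated on $J^+$. Given an optimal coupling $\pi$, a $c_2$-convex
function $\varphi$ is a \emph{$\pi$-solution} if $\psi(y)-\varphi(x)=c_2(x,y)$ for
$\pi$-a.e.\ $(x,y)$, where an undefined difference is read as $-\infty$.

\section{A first property of $c_2$-convex functions}\label{first}

The following weak form of differentiability is all that we need.

\begin{definition}
Let $\varphi(x)\in\R$. We call $p\in T_x^*M$ a \emph{sequential differential} of
$\varphi$ at $x$ if for every $v\in T_xM$ there are $t_i\downarrow0$ and $v_i\to v$
such that the points $z_i:=\exp_x(t_iv_i)$ satisfy
\[
\frac{\varphi(z_i)-\varphi(x)}{t_i}\to p(v).
\]
We call $(z_i)$ a \emph{test sequence in the direction $v$}.
\end{definition}

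\begin{proposition}\label{differential}
A $c_2$-convex function $\varphi$ has a sequential differential at almost every
point of $A:=\{x\mid (x,y)\in\partial_{c_2}\varphi\text{ for some }y\}$.
\end{proposition}

\begin{proof}
For $k\in\N$, let $A_k$ be the set of all $x$ for which there is $y$ with
$(x,y)\in\partial_{c_2}\varphi$ and $|\varphi(x)|,|\tau(x)|,|\tau(y)|\le k$. Since
$A=\bigcup_kA_k$, we may fix $k$.

Let $x'\le x$ be points of $A_k$, and choose such a $y$ for $x$. By
\eqref{triangle} and \eqref{bounds}, we have
$c_1(x',y)-c_1(x,y)\le\tau(x)-\tau(x')$, and both costs lie in $[0,2k]$. Hence
\eqref{convex} gives
\[
\varphi(x)-\varphi(x')\le c_2(x',y)-c_2(x,y)\le 4k\,(\tau(x)-\tau(x')).
\]
So $4k\tau-\varphi$ is non-decreasing on $A_k$, where it is also bounded in
absolute value by $m:=4k^2+k$. It therefore agrees on $A_k$ with the bounded
non-decreasing function
\[
F:M\to\R,\quad
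F(z):=\sup\big(\{-m\}\cup\{4k\tau(x)-\varphi(x)\mid x\in A_k,\ x\le z\}\big).
\]

Almost every $x\in A_k$ is a point of differentiability of $F$, by Lemma
\ref{monotone}. Almost every $x\in A_k$ is also a point of outer density one of
$A_k$, by Lebesgue's density theorem applied to a measurable hull of $A_k$. Let $x$
have both properties and let $v\in T_xM$. By density, for each $i$ and all small
$t>0$, the image under $\exp_x$ of the ball with center $tv$ and radius $t/i$ meets
$A_k$. This gives $t_i\downarrow0$ and $v_i\to v$ with $\exp_x(t_iv_i)\in A_k$.
Since $\varphi=4k\tau-F$ on $A_k$, the covector $d_x(4k\tau-F)$ is a sequential
differential of $\varphi$ at $x$.
\end{proof}

\section{Semiconvexity -- Proof of Theorems \ref{main} and \ref{general}}
\label{semi}

The rest of the argument takes place near one point.

\begin{setting}
The function $\varphi$ is $c_2$-convex, $(x_0,y_0)\in\partial_{c_2}\varphi$ with
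$y_0\ne x_0$, and $p$ is a sequential differential of $\varphi$ at $x_0$.
\end{setting}

Take $U$ and $\sigma$ from Lemma \ref{local}, and $\rho>0$ with
$\overline B_{3\rho}(x_0)\subseteq U$. For each $(x,y)\in J^+$ with
$x\in B_\rho(x_0)$, choose a point $w=w(x,y)$ on a maximizing geodesic from $x$ to
$y$ such that
\[
c_1(x,w)=\min\{c_1(x,y),\rho\}.
\]
If $y=x$, take $w=x$. By \eqref{bounds}, $w$ lies in the compact set
$\overline B_{3\rho}(x_0)$. Define
\[
f_{x,y}(z):=\psi(y)-\big(c_1(z,w)+c_1(w,y)\big)^2\quad\text{for }z\ll w.
\]
From \eqref{triangle} and \eqref{convex} we get
\begin{equation}\label{barrier}
f_{x,y}\le\varphi\ \text{ on }I^-(w)
\qquad\text{and}\qquad
c_1(w,y)=c_1(x,y)-c_1(x,w).
\end{equation}

\begin{lemma}\label{sequences}
The function $\varphi$ is lower semicontinuous at $x_0$. Moreover, let
$(x_j,y_j)\in J^+$ satisfy
\[
x_j\to x_0\quad\text{and}\quad
\liminf_{j\to\infty}\big(\psi(y_j)-c_2(x_j,y_j)\big)\ge\varphi(x_0),
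\]
and suppose that $\lambda_j:=c_1(x_j,y_j)\to\lambda\in[0,\infty]$ and
$w_j:=w(x_j,y_j)\to w$. Then $0<\lambda<\infty$ and $x_0\ll w$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The inequality.}
In the limit, $x_0\le w$ and $c_1(x_0,w)=\min\{\lambda,\rho\}$. Fix $z\ll w$. Then
$z\ll w_j$ for large $j$, and
\[
b_j(z):=c_1(x_j,w_j)-c_1(z,w_j)\ \longrightarrow\ b(z):=c_1(x_0,w)-c_1(z,w).
\]
By \eqref{barrier},
\[
\varphi(z)\ge\psi(y_j)-(\lambda_j-b_j(z))^2
=\psi(y_j)-c_2(x_j,y_j)+b_j(z)\,(2\lambda_j-b_j(z)).
\]
Letting $j\to\infty$, we obtain
\begin{equation}\label{key}
\varphi(z)-\varphi(x_0)\ge b(z)\,(2\lambda-b(z))\quad\text{for }z\ll w,
\end{equation}
where in the case $\lambda=\infty$ we require $b(z)>0$.

\medskip
\noindent\textbf{Step 2: If $\lambda>0$, then $\lambda<\infty$ and $x_0\ll w$.}
Here $w\ne x_0$, so Lemma \ref{local} provides a causal vector $u$, and
\[
b(z)=\tau(z)-\tau(x_0)+\sqrt{\sigma(z,w)}-|u|_g\quad\text{for }z\in U\cap I^-(w).
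\]
We take a test sequence $z_i=\exp_{x_0}(t_iv_i)$ in a direction $v$ chosen as
follows.
\begin{itemize}
\item If $u$ is timelike, let $v:=u$. Then $x_0\ll w$, so $z_i\ll w$ for large $i$.
By Lemma \ref{local}, $b(z_i)/t_i\to\beta:=d\tau(u)-|u|_g$, which is positive by
\eqref{tau}.
\item If $u$ is lightlike, let $v$ be any past-directed timelike vector. Then
$z_i\ll x_0\le w$, and so $z_i\ll w$, for large $i$. By Lemma \ref{local},
$\sigma(z_i,w)=2t_i\,g(u,v)+o(t_i)$. Since $g(u,v)>0$, we get
$b(z_i)/t_i\to\beta:=\infty$.
\end{itemize}
In both cases $b(z_i)\to0$, and $b(z_i)>0$ for large $i$. Evaluating \eqref{key} at
$z_i$ and dividing by $t_i$ yields
\begin{equation}\label{slope}
p(v)\ge2\lambda\beta>0.
\end{equation}
Since $p(v)$ is finite, so are $\lambda$ and $\beta$. In particular $u$ is
timelike, that is, $x_0\ll w$.

\medskip
\noindent\textbf{Step 3: The constant sequence.}
Steps 1 and 2 apply to the constant sequence $(x_0,y_0)$, because
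$c_1(x_0,y_0)>0$. For this sequence, \eqref{key} holds in a neighborhood of $x_0$,
and its right-hand side is continuous and vanishes at $x_0$. This proves the lower
semicontinuity. In addition, \eqref{slope} provides a future-directed timelike
vector $u_0$ with $p(u_0)>0$.

\medskip
\noindent\textbf{Step 4: The case $\lambda=0$ does not occur.}
Return to an arbitrary sequence and suppose that $\lambda=0$. Then $w=x_0$ by
\eqref{bounds}. Let $(z_i)$ be a test sequence in the direction $-u_0$. For large
$i$ we have $z_i\ll x_0$, and $b(z_i)=-c_1(z_i,x_0)=O(t_i)$ by \eqref{bounds}. Now
\eqref{key} reads $\varphi(z_i)-\varphi(x_0)\ge-b(z_i)^2$. Hence $p(-u_0)\ge0$,
which contradicts Step 3.
\end{proof}

We call a real function \emph{semiconvex} near a point if, on some coordinate ball
around that point, it becomes convex after adding $C|z|^2$ for a constant $C$. This
is semiconvexity with a linear modulus. It does not depend on the chart, and it
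implies the notion used in \cite{M24}, where any modulus is allowed.

\begin{proposition}\label{pointwise}
In the setting above, $x_0\ll y_0$, and $\varphi$ is real-valued and semiconvex
near $x_0$.
\end{proposition}

\begin{proof}
Lemma \ref{sequences} gives $x_0\ll w(x_0,y_0)\le y_0$, hence $x_0\ll y_0$. Next,
there is $\ep\in(0,\rho)$ such that all pairs in
\[
S:=\{(x,y)\in J^+\mid x\in B_\ep(x_0),\ \psi(y)-c_2(x,y)>\varphi(x_0)-\ep\}
\]
satisfy
\[
c_1(x,y)\le1/\ep\quad\text{and}\quad
w(x,y)\in K:=\{w\in\overline B_{3\rho}(x_0)\mid d(x_0,w)\ge\ep\}.
\]
Otherwise, pick a pair $(x_j,y_j)$ violating this for each $\ep=1/j$. Along a
subsequence, $\lambda_j$ and $w_j$ converge, with $\lambda=\infty$ or $d(x_0,w)=0$.
This contradicts Lemma \ref{sequences}.

The set $K$ is a compact subset of $I^+(x_0)$, and $\varphi$ is lower
semicontinuous at $x_0$. So there is a coordinate ball $W$ around $x_0$, relatively
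compact in its chart, such that
\[
\overline W\subseteq B_\ep(x_0),\qquad \overline W\times K\subseteq I^+,\qquad
\varphi>\varphi(x_0)-\ep\ \text{ on }W.
\]
For $x\in W$, the supremum in \eqref{convex} can thus be restricted to those $y$
with $(x,y)\in S$, and for these $f_{x,y}(x)=\psi(y)-c_2(x,y)$. Together with
\eqref{barrier}, this shows that
\[
\varphi=\sup_{(x,y)\in S}f_{x,y}\quad\text{on }W.
\]
For $(x,y)\in S$ the number $\psi(y)$ is finite, since $\psi(y)>-\infty$ and
$f_{x,y}(x_0)\le\varphi(x_0)$. By Lemma \ref{local}, the function
$(z,w,r)\mapsto(c_1(z,w)+r)^2$ is smooth near the compact set
$\overline W\times K\times[0,1/\ep]$. Hence one constant $C$ bounds the gradients
and Hessians of all these $f_{x,y}$ on $W$. The gradient bound and
$f_{x,y}(x_0)\le\varphi(x_0)$ show that $\varphi$ is finite on $W$. The Hessian
bound shows that $\varphi+C|z|^2$ is a supremum of convex functions on $W$, hence
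convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $N$ be a Borel null set containing the exceptional set of Proposition
\ref{differential}, and apply Proposition \ref{pointwise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Omega_1$ be the set of points near which $\varphi$ is real-valued and
semiconvex. It is an open subset of $\Omega$.

By \eqref{bounds} and the assumption on $\tau$, a coupling concentrated on $J^+$
has finite cost, so the optimal coupling $\pi$ has finite cost too. Thus
$\psi(y)-\varphi(x)=c_2(x,y)$ is finite $\pi$-a.e., which means that
$(x,y)\in\partial_{c_2}\varphi$ $\pi$-a.e. We also have $y\ne x$ $\pi$-a.e., since
the supports are disjoint, and $x\notin N$ $\pi$-a.e., since $\mu(N)=0$. Theorem
\ref{general} gives $\mu(\Omega_1)=\pi(\Omega_1\times M)=1$.
\end{proof}

The same proof shows that $\pi(I^+)=1$. It uses the disjointness of the supports
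only to ensure that $\pi$ does not charge the diagonal.

\section{The assumption on $\mu$}\label{example}

In the Riemannian theorem of \cite{FG}, it suffices that $\mu$ vanishes on
rectifiable hypersurfaces. For $c_2$ this is not enough. We adapt the lightlike
translation of \cite{KS}, Section 3.1, to a Cantor set so thin that a
$\pi$-solution exists.

\begin{example}
On the Minkowski plane, use null coordinates $(a,s)$ with $g=-da\,ds$,
$h=da^2+ds^2$ and $\tau=a+s$. Then \eqref{tau} holds, and a displacement
$(\alpha,\beta)\in[0,\infty)^2$ has cost
$c_2=(\alpha+\beta-\sqrt{\alpha\beta})^2$.

Let $E\subseteq[0,1]$ be the Cantor set obtained by repeatedly keeping the two
outer fifths of each interval. Let $\mu$ be the product of the Cantor measure on
$E$ and the Lebesgue measure on $[0,1]$. Since $\mu(B_r(x))\le Cr^{1+\log2/\log5}$,
it vanishes on countably $1$-rectifiable sets. Put $T(a,s):=(a,s+2)$,
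$\nu:=T_\#\mu$ and $\pi:=(\operatorname{Id}\times T)_\#\mu$. The two measures are
causally related and have disjoint compact supports.

Let $G(a)$ be the sum of $\sqrt{|I|}$ over all gaps $I\subseteq[0,a]$ of $E$. It is
bounded because $2<\sqrt5$. As $E$ is a null set, $G(a)-G(a')\ge\sqrt{a-a'}$ for
$a'\le a$ in $E$. For $x=(a,s)\in\supp(\mu)$ define
\[
\varphi_0(x):=4s-12G(a),\qquad \Psi(T(x)):=\varphi_0(x)+4,
\]
and set $\Psi:=-\infty$ outside $\supp(\nu)$. Let $x\in\supp(\mu)$ and
$y\in\supp(\nu)$ with $x\le y$. Then $y-x=(\alpha,\beta)$ with
$0\le\alpha\le1\le\beta\le3$, and
\[
\Psi(y)-\varphi_0(x)\le4\beta-4-12\sqrt\alpha
\le\beta^2-2\beta\sqrt{\alpha\beta}
\le\big(\beta-\sqrt{\alpha\beta}\big)^2\le c_2(x,y),
\]
with equality throughout if $y=T(x)$. Integrating shows that $\pi$ is optimal. The
inequality also shows that $\varphi(x):=\sup_{y\ge x}(\Psi(y)-c_2(x,y))$ equals
$\varphi_0$ on $\supp(\mu)$ and is a $\pi$-solution. But at every
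$(a,s)\in\supp(\mu)$,
\[
\varphi(a-t,s)-\varphi(a,s)\ge4-\big(2+t-\sqrt{2t}\big)^2=4\sqrt{2t}+O(t)
\quad\text{as }t\downarrow0.
\]
Semiconvex functions, with any modulus, are locally Lipschitz. So $\varphi$ is not
semiconvex near any point of $\supp(\mu)$.
\end{example}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{monotone}]
We work in a chart onto an open cube whose coordinate vector fields are all
future-directed timelike. Such charts exist around every point, because the open
future cone contains a basis. In the chart, $F$ is non-decreasing in each variable.
Let $e:=(1,\dots,1)$.

If $x$ lies in the closure of $\{F>a\}$, then the points $x+te$ of the cube with
$t>0$ lie in its interior. So the boundary of $\{F>a\}$ meets each line parallel to
$e$ at most once, and it is a null set by Fubini's theorem. Hence $F$ is Lebesgue
measurable, and so is
\[
D(x):=\limsup_{j\to\infty}\,2^j\big(F(x+2^{-j}e)-F(x-2^{-j}e)\big).
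\]
By Lebesgue's theorem, a monotone function of one variable has a finite derivative
almost everywhere. Applying this on the lines parallel to $e$ and using Fubini's
theorem again, we get $D<\infty$ almost everywhere. If $|z-x|_\infty\le2^{-j}$,
monotonicity gives
\[
|F(z)-F(x)|\le F(x+2^{-j}e)-F(x-2^{-j}e).
\]
Therefore $\limsup_{z\to x}|F(z)-F(x)|/|z-x|$ is finite for almost every $x$.
Stepanov's theorem (\cite{Federer}, 3.1.9) states that a function is differentiable
at almost every point where this upper limit is finite.
\end{proof}

\end{document}
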